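# Sparse Approximate Conic Hulls via the Parallelogram Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of selecting a few columns of a matrix whose conic hull approximates that of all the columns. Van Buskirk, Raichel, and Ruozzi showed that if $k$ columns give an $\varepsilon$-approximation, and the angular diameter is bounded away from $\pi/2$, then a greedy algorithm finds $O(k/\varepsilon^{2/3})$ columns giving an $O(\varepsilon^{1/3})$-approximation. We give a short, self-contained proof, including the running time. Among any $k+1$ greedy rounds, two point towards the same optimal column, and the parallelogram law for their two directions forces the error to drop. The constant in our error bound depends on the angular gap. We prove that for this algorithm it must, which corrects the constant printed in the original theorem. Finally, we show that a small change to the greedy rule gives the same order of error with only $k$ columns.

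## 1 Introduction

In nonnegative matrix factorization (NMF) with a column subset restriction, one approximates an $m\times n$ matrix by a product $BC$, where $B$ consists of input columns and $C$ is nonnegative. Geometrically, the columns form a point set $P$, and one wants a small subset whose conic hull is close in angle to that of $P$. Greedy methods for such problems have mostly been analyzed under separability or conditioning assumptions [Kumar et al., 2013, Gillis and Vavasis, 2014, Gillis, 2014]. For convex hulls, Blum et al. [2016] avoided these assumptions by comparing the greedy solution with the best subset.

Van Buskirk et al. [2017] extended this comparison to cones. Suppose $P$ has angular diameter $\phi\le\pi/2-\gamma$ for a constant $\gamma>0$, and let $k_{opt}$ be the fewest points achieving angular error $\varepsilon\phi$. Their main result (Theorem 3.6) states that the greedy algorithm achieves error $(8\varepsilon^{1/3}+\varepsilon)\phi$ with $c=O(k_{opt}/\varepsilon^{2/3})$ points, in $O(nc(m+c/\varepsilon^2+c^2))$ time.

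The only earlier proof we know has two substantial parts. The first is the convex theorem of Blum et al. [2016], which shows that each round brings the hull closer to some optimal point. Its proof passes to a worst-case configuration, rotates it into a plane, and covers a cap of a ball by a neighborhood of a segment. The second part converts distances to angles using spherical trigonometry [Van Buskirk et al., 2017, Lemma C.1].

Here we replace both parts. Instead of estimating how the hull moves in one round, we compare the directions of two rounds. Their sum and their difference are both long, and the parallelogram law gives a recurrence for the error. Angles and distances are compared using the area of a triangle and the fact that radial projection is contracting. No result of either paper is assumed, though we keep some of their ideas. The projection to a hyperplane is that of Van Buskirk et al. [2017]. From Blum et al. [2016] we take the assignment of each round to an optimal point that is nearly extreme in its direction, and the observation that this point is no further from the hull than the furthest point. The pigeonhole step follows the $k$-center analysis of Gonzalez [1985].

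The printed theorem needs one correction. To obtain the constant $8$, the original proof runs the convex algorithm at a smaller tolerance $\varepsilon'=\Theta(\varepsilon)$. Its size bound therefore refers to the optimum at tolerance $\varepsilon'$, which can be much larger than $k_{opt}$. Section 4 shows that this gap cannot be closed: for small $\gamma$, the statement with both the constant $8$ and the benchmark $k_{opt}$ is false. Theorem 3.5 proves both natural corrections for every $\gamma$. One keeps $k_{opt}$ and has error $O(\varepsilon^{1/3})\phi$, as claimed in the original abstract. The other meets the printed error bound and uses the benchmark of the original proof. For $\phi\le52^\circ$ we obtain the statement exactly as printed.

As a separate result, Section 5 removes the factor $1/\varepsilon^{2/3}$ from the size, for both convex and conic hulls, by modifying the algorithm. Sections 4 and 5 are not needed for the main proof.

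## 2 Preliminaries

Let $P\subset\mathbb R^m$ be a set of $n$ nonzero vectors. Only their directions matter, so we may take them to have unit length. Write $\mathsf d$ for Euclidean distance, $\Delta_Y$ for the diameter of a set $Y$, and $\phi=\max_{p,p'\in P}\mathsf{angle}(p,p')$. We assume $0<\phi<\pi/2$ and $0<\varepsilon\le1$.

**Definition 2.1.** For nonempty $X\subseteq P$, and for a nonempty subset $S$ of a finite set $Y$, let
$$d_{conic}(X,P)=\max_{0\ne x\in\mathsf{Conic}(P)}\mathsf{angle}(x,\mathsf{Conic}(X)),\qquad d_{convex}(S,Y)=\max_{y\in\mathsf{Convex}(Y)}\mathsf d(y,\mathsf{Convex}(S)).$$

Distance to a convex set is a convex function, so the second maximum is attained in $Y$.

Fix a unit vector $q$ with $\langle p,q\rangle>0$ for all $p\in P$. The *gnomonic projection* $\mathsf{gp}(p)=p/\langle p,q\rangle$ scales $p$ into the hyperplane $\langle x,q\rangle=1$. Put
$$Y=\mathsf{gp}(P),\qquad R=\max_{y\in Y}\|y\|.$$
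Any $q\in P$ is allowed. For such a $q$ we have $R\le1/\cos\phi$. Every point of $Y$ is then within $\tan\phi$ of $q$, so also $\Delta_Y\le2\tan\phi$.

**Lemma 2.2.** *We have $\Delta_Y\le R^2\phi$, and for every nonempty $X\subseteq P$,*
$$d_{conic}(X,P)\le d_{convex}(\mathsf{gp}(X),Y)\le R^2\,d_{conic}(X,P).$$

*Proof:* The rays of $\mathsf{Conic}(X)$ are exactly the rays through $\mathsf{Convex}(\mathsf{gp}(X))$, and likewise for $P$. It therefore suffices to show that distinct $x,y\in\mathsf{Convex}(Y)$ at angle $\theta$ satisfy $\theta\le\|x-y\|\le R^2\theta$.

The line through $x$ and $y$ lies in the hyperplane, so its distance $h$ from the origin is at least $1$. Along this line the derivative of $z\mapsto z/\|z\|$ has norm $1/\|z\|\le1$, which gives $\theta\le\|x-y\|$. Computing the area of the triangle $0xy$ in two ways gives $h\|x-y\|=\|x\|\|y\|\sin\theta\le R^2\theta$. ∎

## 3 The Greedy Algorithm

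We study the following problem, and the algorithm proposed for it by Van Buskirk et al. [2017].

**Problem 3.1.** *Given $\varepsilon$ and a set $P$ with $\phi\le\pi/2-\gamma$, where $\gamma>0$ is constant, find a smallest $X\subseteq P$ with $d_{conic}(X,P)\le\varepsilon\phi$. Its size is denoted $k_{opt}$.*

---

**Algorithm 1:** Greedy Conic Hull

> **Data:** The set $P$, the vector $q$, and a number of points $c$.
>
> Compute $Y=\mathsf{gp}(P)$ and take any $p_0\in Y$.
>
> **for** $i=1$ to $c-1$: let $p_i\in Y$ be furthest from $C_i=\mathsf{Convex}(\{p_0,\dots,p_{i-1}\})$.
>
> **Result:** The points of $P$ corresponding to $p_0,\dots,p_{c-1}$.

---

Let $r_i=\max_{y\in Y}\mathsf d(y,C_i)$ be the error of the first $i$ points, so that $r_1\ge r_2\ge\cdots$. For the analysis we let the rounds continue indefinitely. As in the earlier work, the running time refers to an implementation that estimates distances. Our error bounds hold for both exact and estimated distances.

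### 3.1 Estimating Distances

We use the perceptron iteration [Novikoff, 1962]; compare Blum et al. [2016, Remark 2.7].

**Lemma 3.2.** *The distances $\mathsf d(y,C_i)$, for all $y\in Y$ and $i\le c$, can be estimated from above with additive error at most $\varepsilon\Delta_Y/2$, in total time $O(nc(m+c/\varepsilon^2))$.*

*Proof:* Fix $y$ and $i$, and let $\delta=\mathsf d(y,C_i)$. Set $w_0=0$ and $w_{t+1}=w_t+(p_j-y)$, where $j<i$ minimizes $\langle w_t,p_j-y\rangle$. This is also the minimum of $\langle w_t,x-y\rangle$ over $x\in C_i$, so it is at most $\delta\|w_t\|$. Thus
$$\|w_{t+1}\|^2\le(\|w_t\|+\delta)^2+\Delta_Y^2,$$
and by induction $\|w_t\|\le t\delta+\Delta_Y\sqrt t$. Since $y+w_t/t\in C_i$, we get $\delta\le\|w_t\|/t\le\delta+\Delta_Y/\sqrt t$. Take $t=\lceil4/\varepsilon^2\rceil$.

Store the squared norms of the points of $Y$ and their inner products with the selected points, at total cost $O(ncm)$. Each $\langle p_j-y,p_l-y\rangle$ is then available in constant time. Hence one step updates $\|w_t\|^2$ and all the numbers $\langle w_t,p_l-y\rangle$ in $O(c)$ time. There are $O(nc/\varepsilon^2)$ steps in all. ∎

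Selecting the point with the largest estimate ensures
$$\mathsf d(p_i,C_i)\ge r_i-\varepsilon\Delta_Y/2. \tag{1}$$
This is the only property of the selection that we use.

### 3.2 Approximating the Convex Hull

In this subsection $Y$ may be any finite set. The next lemma is the main step.

**Lemma 3.3.** *Suppose $\Delta_Y\le1$, and some $O\subseteq Y$ of size $k$ has $d_{convex}(O,Y)\le\varepsilon$. If $i\ge 1$ and $s=r_{i+k}-2\varepsilon>0$, then*
$$\frac1{s^2}\ge\frac1{r_i^2}+\frac14.$$

*Proof:* Consider a round $a\in\{i,\dots,i+k\}$. By (1), $p_a\notin C_a$. Let $v_a$ be the unit vector pointing to $p_a$ from its nearest point in $C_a$. That nearest point maximizes $\langle\cdot,v_a\rangle$ over $C_a$, so
$$\langle p_a-x,v_a\rangle\ge r_a-\varepsilon/2\qquad\text{for all }x\in C_a. \tag{2}$$
Since $p_a$ is within $\varepsilon$ of $\mathsf{Convex}(O)$, some $o_a\in O$ has $\langle o_a,v_a\rangle\ge\langle p_a,v_a\rangle-\varepsilon$. As $r_a\ge s+2\varepsilon$, this gives
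$$\langle o_a-x,v_a\rangle\ge s+\varepsilon/2\qquad\text{for all }x\in C_a. \tag{3}$$

There are $k+1$ rounds, so two of them, $a<b$, have $o_a=o_b=o$. Let $t$ be the point of $C_a$ nearest to $o$. Then $\|o-t\|\le r_a$, and (2) yields
$$\langle o-p_a,v_a\rangle=\langle o-t,v_a\rangle-\langle p_a-t,v_a\rangle\le\varepsilon/2.$$
Now $t\in C_a\subseteq C_b$ and $p_a\in C_b$, so by (3),
$$\langle o-t,\;v_b+v_a\rangle\ge2s\qquad\text{and}\qquad\langle o-p_a,\;v_b-v_a\rangle\ge s.$$
Since $\|o-t\|\le r_i$ and $\|o-p_a\|\le1$, the parallelogram law and Cauchy–Schwarz give
$$4=\|v_b+v_a\|^2+\|v_b-v_a\|^2\ge\frac{4s^2}{r_i^2}+s^2.$$
Divide by $4s^2$. ∎

Summing this inequality recovers the theorem of Blum et al. [2016], with a smaller constant.

**Theorem 3.4.** *Suppose $\Delta_Y\le D$, and some $O\subseteq Y$ of size $k$ has $d_{convex}(O,Y)\le\varepsilon D$. Then $r_c\le3\varepsilon^{1/3}D$ for $c=1+k\lceil3/\varepsilon^{2/3}\rceil$.*

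*Proof:* Scale so that $D=1$, and suppose $r_c>3\varepsilon^{1/3}$. Since $r_c\le1$, we have $\varepsilon<\varepsilon^{1/3}/9$. So whenever $i+k\le c$, the number $s=r_{i+k}-2\varepsilon$ exceeds $\frac{25}9\varepsilon^{1/3}$, and hence $s^3>20\varepsilon$. By convexity of $x\mapsto1/x^2$ and Lemma 3.3,
$$\frac1{r_{i+k}^2}\ge\frac1{s^2}-\frac{4\varepsilon}{s^3}\ge\frac1{r_i^2}+\frac14-\frac15=\frac1{r_i^2}+\frac1{20}.$$
Summing over $i=1,1+k,\dots,c-k$ gives $1/r_c^2\ge3/(20\varepsilon^{2/3})>1/(9\varepsilon^{2/3})$, a contradiction. ∎

### 3.3 Approximating the Conic Hull

**Theorem 3.5.** *Let $(P,\varepsilon)$ be an instance of Problem 3.1, let $q\in P$, and let $X$ be the output of Algorithm 1.*

*(a) With $c=1+k_{opt}\lceil3/\varepsilon^{2/3}\rceil$ points,*
$$d_{conic}(X,P)\le\frac{3}{\cos^2\phi}\,\varepsilon^{1/3}\phi\le\frac3{\sin^2\gamma}\,\varepsilon^{1/3}\phi.$$

*(b) Let $\varepsilon'=\big(\frac{\phi}{6\tan\phi}\big)^3\varepsilon$, and let $k'$ be the least size of a set $O\subseteq Y$ with $d_{convex}(O,Y)\le\varepsilon'\Delta_Y$. With $c=1+k'\lceil3/\varepsilon'^{2/3}\rceil=O(k'/\varepsilon^{2/3})$ points, and distances estimated at tolerance $\varepsilon'$,*
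$$d_{conic}(X,P)\le\varepsilon^{1/3}\phi.$$

*In both cases the running time is $O(nc(m+c/\varepsilon^2))$.*

*Proof:* By Lemma 2.2, $d_{conic}(X,P)\le r_c$.

For (a), let $O$ be the projection of an optimal solution. By Lemma 2.2, Theorem 3.4 applies with $D=R^2\phi\le\phi/\cos^2\phi$.

For (b), apply Theorem 3.4 with tolerance $\varepsilon'$ and $D=\Delta_Y\le2\tan\phi$.

The running time is given by Lemma 3.2, as $\varepsilon'=\Theta(\varepsilon)$ for constant $\gamma$. ∎

When $\cos^2\phi\ge3/8$, and in particular when $\phi\le52^\circ$, part (a) implies the printed Theorem 3.6 of Van Buskirk et al. [2017]. Its proof also covers $q\notin P$, with $R^2$ in place of $1/\cos^2\phi$. In part (b), $\varepsilon'$ and $k'$ are exactly the tolerance and the optimum used in the original proof.

The appendix of that paper (Theorem C.4) also transfers two hitting set algorithms of Blum et al. [2016], whose size bounds depend on $m$ or $n$. We do not reprove the guarantees of those algorithms, but the first inequality in the display of Lemma 2.2 replaces the spherical trigonometry in their transfer as well.

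## 4 Necessity of the Dependence on $\gamma$

This section shows that the factor $3/\sin^2\gamma$ in Theorem 3.5(a) cannot be replaced by the printed constant. We build many tight clusters, arranged so that every gnomonic projection greatly enlarges one of them. The algorithm then exhausts that cluster before taking a point it needs.

Fix $\varepsilon\le10^{-5}$, let $L=\lceil24/\varepsilon\rceil$, and let $N$ be any positive integer. We do not normalize the points in this section.

**Definition 4.1.** Take orthonormal vectors $e_a,f_{a,i},b_1,b_2$, for $a\in[L^2]$ and $i\in[N]$. Let $u=\frac1L\sum_ae_a$, a unit vector, and let $g_a=e_a+u/L$. The set $P$ consists of:

> *Cluster $a$, for each $a\in[L^2]$:* the $2N$ points $g_a\pm\frac\varepsilon2f_{a,i}$.
>
> *Four central points:* $u\pm\frac12b_1$ and $u\pm\frac12b_2$.

Each point has a *private direction*, $\pm f_{a,i}$ or $\pm b_j$, in which its coordinate is positive and that of every other point is at most zero.

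**Lemma 4.2.** *We have $1<\phi\le\pi/2-1/L^2$ and $k_{opt}\le2L^2+4$.*

*Proof:* All squared norms lie in $[1,2]$. All inner products are at least $3/L^2$, with equality for points in different clusters. Thus $1/L^2\le\cos\phi\le3/L^2$, which gives the bounds on $\phi$.

Let $X$ consist of the central points and the cluster points with $i=1$. Its conic hull contains every $g_a$. Consider a nonzero conic combination of $P$ with total weight $\lambda_a$ on cluster $a$. Write it as $z+h$, where $h$ is its component in the span of the $f_{a,i}$. Then $z\in\mathsf{Conic}(X)$ and $\langle z,e_a\rangle\ge\lambda_a$, so
$$\|h\|^2\le\frac{\varepsilon^2}4\sum_a\lambda_a^2\le\frac{\varepsilon^2}4\|z\|^2.$$
As $h\perp z$, we get $\mathsf{angle}(z+h,z)\le\varepsilon/2\le\varepsilon\phi$. ∎

**Lemma 4.3.** *Run Algorithm 1 with exact distances and $c\le2N$. For every admissible $q$, starting point, and choice among ties, the output $X$ has $d_{conic}(X,P)\ge\arctan(1/2)$.*

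*Proof:* Rescale $q$ so that $\langle u,q\rangle=1$. This dilates $Y$ and does not affect the selections. Since $\sum_ag_a=2Lu$, some $a$ has $\langle g_a,q\rangle\le2/L$. The two points $g_a\pm\frac\varepsilon2f_{a,i}$ have positive inner products with $q$, so each of these is at most $4/L$. After projection, every point of cluster $a$ therefore has private coordinate at least $\varepsilon L/8\ge3$. It stays at distance at least $3$ from the current hull until it is selected.

For $j=1,2$, choose $x_j\in\{u\pm\frac12b_j\}$ with $\langle x_j,q\rangle\ge1$. The projections of $x_1$ and $x_2$ have norm at most $\sqrt5/2$, so they are less than $3$ apart. Once one is selected, the other cannot be selected until all $2N$ points of cluster $a$ have been.

Hence $X$ misses some $x_j$. All of $\mathsf{Conic}(X)$ is nonpositive in the private direction of $x_j$, so its angle to $x_j$ is at least $\arctan(1/2)$. ∎

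Since $(8\varepsilon^{1/3}+\varepsilon)\pi/2<0.28<\arctan(1/2)$, and $L$ does not depend on $N$, we obtain the following.

**Theorem 4.4.** *For every $\varepsilon\le10^{-5}$ there is a $\gamma>0$ and a family of instances of Problem 3.1 with bounded $k_{opt}$, on which Algorithm 1 needs arbitrarily many points to reach error $(8\varepsilon^{1/3}+\varepsilon)\phi$.*

## 5 A Greedy Rule Using Only $k_{opt}$ Points

Gillis and Vavasis [2014] use the fact that a maximizer of a strongly convex function lies near a vertex to recover well-conditioned separable factorizations. We apply the same idea by adding a small quadratic term to the distance. Bhattacharyya et al. [2023] obtain exactly $k$ points for the convex problem when each optimal point is well separated from the hull of the others. The next theorem needs neither conditioning nor separation.

**Theorem 5.1.** *Under the hypotheses of Theorem 3.4, given $D$, $\varepsilon$, and $k$, one can find in $O(nk(m+k/\varepsilon^2))$ time a set $S\subseteq Y$ with $|S|\le k$ and $d_{convex}(S,Y)\le4\varepsilon^{1/3}D$.*

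*Proof:* Scale so that $D=1$, and translate a point of $Y$ to the origin. Let $\mu=\varepsilon^{1/3}$. We may assume $\mu\le1/4$, as otherwise any one point suffices. With $C_i$ and $r_i$ defined as before, choose $p_i\in Y$ to maximize $F_i$ within $\varepsilon/2$, where
$$F_0(y)=\mu\|y\|^2,\qquad F_i(y)=\mathsf d(y,C_i)+\mu\|y\|^2\quad(i\ge1).$$
Output $p_0,\dots,p_{k-1}$. Lemma 3.2 gives the running time.

Fix $i$, and take a convex combination $z=\sum_{o\in O}\lambda_oo$ within $\varepsilon$ of $p_i$. The distance term is convex, and $F_i$ is $\frac32$-Lipschitz on the unit ball, so
$$F_i(z)+\mu\sum_o\lambda_o\|o-z\|^2\le\sum_o\lambda_oF_i(o)\le F_i(p_i)+\frac\varepsilon2\le F_i(z)+2\varepsilon.$$
Thus some $o\in O$ is within $\sqrt2\mu$ of $z$, and hence within $\sqrt2\mu+\varepsilon$ of $p_i$. Two indices $0\le a<b\le k$ share such a point $o$. Since $p_a\in C_b$ and $\varepsilon\le\mu/16$,
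$$r_k\le r_b\le F_b(p_b)+\frac\varepsilon2\le\|p_b-p_a\|+\mu+\frac\varepsilon2\le(2\sqrt2+1)\mu+\frac{5\varepsilon}2\le4\mu.\qquad∎$$

For cones, take $q\in P$ and $D=2R^2\max_{p\in P}\mathsf{angle}(p,q)$. This is computable in $O(nm)$ time and lies between $R^2\phi$ and $2R^2\phi$. By Lemma 2.2, the first $k_{opt}$ points selected have angular error at most $8\varepsilon^{1/3}\phi/\cos^2\phi$.
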